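# Minimax Rates for Spatial Density Estimation under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial process $(Z_{\mathbf x},\mathbf x\in\mathbb R^N)$ with values in $\mathbb R^d$ is observed on a rectangle of volume $n$. Its marginal density has smoothness $r$, its bivariate densities are bounded in $L^p$, and its mixing coefficients decrease like $u^{-\beta}$. The kernel estimator is known to have mean square error $\mathrm O(n^{-2r/(2r+d)})$ when $\beta\ge 2N(p-1)/(p-2)$. We determine the minimax rate for every $\beta>0$ and deduce that this threshold is exact when mixing is imposed on pairs of sites. When mixing is imposed on pairs of boxes, we again find the minimax rate and the exact threshold. For $p=+\infty$ the threshold becomes $2N\min(1,r/d)$, which may allow non-integrable coefficients. A median of three kernel estimators achieves the gain, and no linear estimator does.

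**Index Terms** — Density estimation, Spatial process, Mixing, Minimax rate, Boolean model.

**Mathematics Subject Classification:** 62G07, 62M40, 62C20.

## 1 Introduction

Measurements taken at nearby locations are rarely independent. A basic question of spatial statistics is therefore how much dependence a nonparametric method can tolerate before its accuracy deteriorates. For density estimation, many sufficient conditions are available: see Bosq [2], [3] for time series and Tran [15] for fields on a lattice.

Continuously indexed fields were treated by Biau [1]. Suppose that the density has Hölder smoothness $r$, that the bivariate densities are bounded in $L^p$ away from the diagonal, and that the mixing coefficient of two sites at distance $u$ is $\mathrm O(u^{-\beta})$. His Theorem 3.1, with the remark following it, gives the kernel estimator the *optimal* rate $n^{-2r/(2r+d)}$ of independent data, provided
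$$\beta\ge 2N\,\frac{p-1}{p-2}.\tag{1.1}$$
The exponent $2N$ appears again in the central limit theorem of El Machkouri [5]. Below the threshold, the closest result we know is due to Johannes and Subba Rao [7], who give upper bounds for the kernel estimator in discrete time. For $N=d=1$ and $p=+\infty$, their rate is $n^{-2r/(2r+3-\beta)}$ if $1<\beta<2$ and $n^{-\beta r/(r+1)}$ if $\beta<1$. To our knowledge, neither the necessity of (1.1) nor the best rate when it fails has been established.

We answer both questions. Section 3 gives the minimax rate under the assumptions of [1] for all $\beta>0$. In the example above, the first rate improves to $n^{-2r/(2r+2/\beta)}$. Section 4 shows that (1.1) can be weakened under the usual mixing conditions, which bear on sets of sites, and finds by exactly how much. Section 5 shows that this requires a nonlinear estimator. All proofs are in Section 6.

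One of our estimators follows the median-of-means principle of Nemirovsky and Yudin [12]. This principle was applied to mixing data by Lerasle and Oliveira [8] and to kernel estimators by Humbert et al. [6]. Lovas and Tukora [9] recently proved deviation bounds for median-of-means kernel estimators of $\alpha$-mixing sequences. Here the median serves to improve the exponent of the mean square error.

## 2 Notations and assumptions

**Spatial density estimation.** Let $(Z_{\mathbf x},\mathbf x\in\mathbb R^N)$ be a measurable $\mathbb R^d$-valued process whose variables have a common density $f$. Stationarity is not assumed. The process is observed on $\mathcal I_{\mathbf T}=\prod_i[0,T_i]$, where $T_i\ge1$, and $n=T_1\cdots T_N$. Norms on $\mathbb R^N$ and $\mathbb R^d$ are Euclidean, and $|A|$ is the Lebesgue measure of $A$. A *box* is a product of $N$ compact intervals, possibly reduced to points. If its sides have lengths $w_i$, we put $[A]=\prod_i\max(1,w_i)$.

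For $r=k+c$, with $k\ge0$ an integer and $0<c\le1$, the class $\mathcal C_r^d(l)$ consists of the $C^k$ functions whose partial derivatives of order $k$ are $c$-Hölder with constant $l$.

**The kernel estimator.** Fix a bounded kernel $K$ with $\int K=1$ and $\int(1+\|u\|^r)|K(u)|\,\mathrm du<+\infty$, whose moments of orders $1,\dots,k$ vanish. For a box $A$ of positive volume and $0<h\le1$, let
$$f_A(z)=\frac1{|A|h^d}\int_A K\Big(\frac{z-Z_{\mathbf x}}h\Big)\mathrm d\mathbf x,\qquad f_{\mathbf T}=f_{\mathcal I_{\mathbf T}}.$$

**Mixing coefficients and inequalities.** Let $\mathcal F_A$ be the completed $\sigma$-field generated by $(Z_{\mathbf x},\mathbf x\in A)$, and
$$\alpha(A,B)=\sup_{E\in\mathcal F_A,\,F\in\mathcal F_B}|\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)|.$$
If $U$ is $\mathcal F_A$-measurable and $U'$ is $\mathcal F_B$-measurable, a classical inequality (see [3], Chapter 1) states that
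$$|\mathrm{Cov}(U,U')|\le4\alpha(A,B)\|U\|_\infty\|U'\|_\infty.\tag{2.1}$$

**Minimax risk.** For a class $\mathcal Z$ of processes, set
$$\mathcal R_{\mathbf T}(\mathcal Z)=\inf_{\tilde f}\sup_{Z\in\mathcal Z}\mathbf E\big(\tilde f-f(z)\big)^2,$$
the infimum being over all estimators based on $(Z_{\mathbf x},\mathbf x\in\mathcal I_{\mathbf T})$. For our classes this does not depend on $z$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities valid for large $n$, up to constants independent of $\mathbf T$, $h$, $z$ and $Z$. Upper bounds hold for rectangles of any shape. In lower bounds, and hence in statements of the form $\mathcal R_{\mathbf T}\asymp\cdots$, we assume that $\max_iT_i/\min_iT_i$ stays bounded.

## 3 Minimax quadratic error

Fix $p\in\,]2,+\infty]$ and positive constants $r,\beta,l,f_0,l_\Gamma,\delta,\gamma$. Let $\mathcal Z_\infty$ be the class of processes satisfying the following assumptions, which are those of [1] with fixed constants.

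- $A_0$ – $f\in\mathcal C_r^d(l)$ and $f\le f_0$.
- $A_1$ – There is a Borel set $\Gamma\subset\mathbb R^N\times\mathbb R^N$, containing the diagonal, such that $|\Gamma\cap\mathcal I_{\mathbf T}^2|\le l_\Gamma n$ for all $\mathbf T$. For $(\mathbf x,\mathbf y)\notin\Gamma$, the function $g_{\mathbf x,\mathbf y}=f_{(Z_{\mathbf x},Z_{\mathbf y})}-f\otimes f$ exists and $\|g_{\mathbf x,\mathbf y}\|_p\le\delta$.
- $A_2$ – $\alpha(\{\mathbf x\},\{\mathbf y\})\le\gamma\|\mathbf x-\mathbf y\|^{-\beta}$ for $(\mathbf x,\mathbf y)\notin\Gamma$.

Throughout the paper we write
$$a=\frac\beta N,\qquad b=2d\Big(1-\frac1p\Big)\in\,]d,2d],\qquad D=2d-b+\frac ba.$$

**Theorem 3.1 (MINIMAX RATE)** *For every $\beta>0$ we have $\mathcal R_{\mathbf T}(\mathcal Z_\infty)\asymp\Phi$, where*
$$\Phi=\begin{cases}n^{-2r/(2r+\max(d,D))}&\text{if }\beta>N,\\ (\log n/n)^{r/(r+d)}&\text{if }\beta=N,\\ n^{-ar/(r+d)}&\text{if }\beta<N.\end{cases}$$
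*The kernel estimator $f_{\mathbf T}$ with $h^{2r}=\Phi$ attains this rate.*

The inequality $D\le d$ is the same as (1.1). Hence:

**Corollary 3.1** *The optimal rate is attainable over $\mathcal Z_\infty$ if and only if (1.1) holds.*

All our lower bounds use stationary and isotropic fields. Assuming these properties would thus not improve any rate.

## 4 Faster rates under mixing of boxes

Assumption $A_2$ involves only two sites at a time. For $0\le\kappa<+\infty$, let $\mathcal Z_\kappa$ consist of the processes of $\mathcal Z_\infty$ that also satisfy the following.

- $A_3(\kappa)$ – (a) Each section $\{\mathbf y:(\mathbf x,\mathbf y)\in\Gamma\}$ has measure at most $l_\Gamma$. (b) For every box $A$ and every translate $B$ of $A$ at distance $u>0$ from it,
$$\alpha(A,B)\le\gamma\,[A]^\kappa\Big(1+\frac{\operatorname{diam}A}u\Big)^Nu^{-\beta}.$$

These classes increase with $\kappa$. Part (a) covers the usual choice $\Gamma=\{\|\mathbf x-\mathbf y\|\le\rho\}$. The diameter factor in (b) is borrowed from Duerinckx and Gloria [4]. Let $q_A$ be the number of unit cubes needed to cover $A$. Up to the value of $\gamma$, (b) follows from each of these standard conditions:

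- **(R)** $N=1$ and Rosenblatt's strong mixing coefficient is at most $\gamma u^{-\beta}$. Here $\kappa=0$.
- **(N)** $\alpha(A,B)\le\gamma\min(q_A,q_B)u^{-\beta}$ for all compact sets at distance $u$, as in Neaderhouser [11]. Here $\kappa=1$.
- **(T)** $\alpha(A,B)\le\gamma(q_A+q_B)^\kappa u^{-\beta}$ for all such sets, with $\kappa\ge1$, as in Takahata [14].

For $0\le\kappa\le+\infty$, define
$$s=(b-d-r)_+,\qquad D_\kappa=D-\frac{(2-\kappa)_+\,s}a,\qquad\Psi_\kappa=n^{-2r/(2r+\max(d,D_\kappa))}.$$

We begin with $\kappa=0$. Let $Q_i=\frac{2i}5\mathbf T+\frac15\mathcal I_{\mathbf T}$ for $i=0,1,2$. Project the three numbers $f_{Q_i}(z)$ onto $[0,f_0]$, and call $f^{\rm med}_{\mathbf T}(z)$ the median of the results.

**Theorem 4.1 (STRONG MIXING)** *For every $\beta>0$ we have $\mathcal R_{\mathbf T}(\mathcal Z_0)\asymp\Phi_0+n^{-a}$, where*
$$\Phi_0=\begin{cases}\Psi_0&\text{if }\beta>N\text{ or }r\le b-d,\\ (\log n/n)^{r/(r+d)}&\text{if }\beta=N\text{ and }r>b-d,\\ n^{-2ar/((1+a)(r+d))}&\text{if }\beta<N\text{ and }r>b-d.\end{cases}$$
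*The estimator $f_{\mathbf T}^{\rm med}$ with $h^{2r}=\Phi_0$ attains this rate. In the first two cases $n^{-a}\lesssim\Phi_0$.*

For $0<\kappa<2$ we cap the contribution of small cells instead. Take $h^{2r}=\Psi_\kappa$ and $v=h^{-s}$, so that $1\le v\le n$. Choose $w\ge1$ with $\prod_i\min(T_i,w)=v$. Divide the $i$th side of $\mathcal I_{\mathbf T}$ into $\max(1,\lfloor T_i/w\rfloor)$ equal parts, and let $\mathcal P$ be the resulting set of cells. With $K^\pm$ the positive and negative parts of $K$ and $M=l_\Gamma\|K\|_\infty$, put
$$f^{\rm cap}_{\mathbf T}(z)=\frac1{nh^d}\sum_{A\in\mathcal P}\big[\min(S_A^+,M)-\min(S_A^-,M)\big],\qquad S_A^\pm=\int_AK^\pm\Big(\frac{z-Z_{\mathbf x}}h\Big)\mathrm d\mathbf x.$$

**Theorem 4.2**

(1) *$\mathcal R_{\mathbf T}(\mathcal Z_\kappa)\gtrsim\Psi_\kappa$ for all $\kappa$ and $\beta$.*

(2) *If $0<\kappa<2$ and $\beta>N$, then $\mathcal R_{\mathbf T}(\mathcal Z_\kappa)\asymp\Psi_\kappa$. This rate is attained by $f^{\rm cap}_{\mathbf T}$ if $s>0$ and by $f_{\mathbf T}$ if $s=0$.*

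(3) *If $\kappa\ge2$, then $\mathcal R_{\mathbf T}(\mathcal Z_\kappa)\asymp\Phi$ for all $\beta$.*

**Corollary 4.1 (EXACT THRESHOLD)** *Let $\kappa=0$ or $\kappa\ge1$. The optimal rate is attainable over $\mathcal Z_\kappa$ if and only if*
$$\beta\ge\beta_\kappa:=N\,\frac{b-(2-\kappa)_+\,s}{b-d}.$$

This is strictly weaker than (1.1) exactly when $\kappa<2$ and $r<d(1-2/p)$.

**Example.** Let $p=+\infty$ and $r<d$. Condition (1.1) reads $\beta\ge2N$, whereas $\beta_1=N(1+r/d)$ and $\beta_0=2Nr/d$. For every $\beta>0$,
$$\mathcal R_{\mathbf T}(\mathcal Z_0)\asymp n^{-2r/(2r+d)}+n^{-\beta/(\beta+N)}.$$
If $r<d/2$, the optimal rate is thus attained for some $\beta<N$.

**Remark 1.** The lower bounds remain valid when $A_3(\kappa)$(b) is replaced by the corresponding condition (R), (N) or (T). The rates and thresholds are therefore exact under these conditions too.

**Remark 2.** We do not determine the exact rate for $0<\kappa<2$ and $\beta\le N$, and we do not address adaptation to unknown parameters. Note, however, that for $\beta\ge\beta_0$ the median estimator uses the usual bandwidth $n^{-1/(2r+d)}$ and needs no knowledge of $\beta$, $p$ or $\Gamma$.

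## 5 Linear estimators

Call an estimator *linear* if it has the form $n^{-1}\int_{\mathcal I_{\mathbf T}}H(Z_{\mathbf x})\,\mathrm d\mathbf x$, where the bounded Borel function $H$ may depend on $\mathbf T$ and $z$. This includes $f_{\mathbf T}$ for every deterministic choice of kernel and bandwidth. Let $\mathcal R^{\rm lin}_{\mathbf T}$ be the minimax risk among linear estimators.

**Theorem 5.1** *For all $\beta>0$ and $0\le\kappa\le+\infty$, we have $\mathcal R^{\rm lin}_{\mathbf T}(\mathcal Z_\kappa)\asymp\Phi$.*

For instance, take $p=+\infty$, $r=2$, $d=5$ and $\beta=4N/5$. Over $\mathcal Z_0$ the best kernel estimator has risk of order $n^{-8/35}$, while the median reaches the optimal rate $n^{-4/9}$.

## 6 Proofs

We prove all upper bounds first. Throughout, $m=h^{r+d}$. Observe that
$$h^{2r}=\Psi_\kappa\quad\Longrightarrow\quad nm^2=\max(h^d,h^{2d-D_\kappa}).\tag{6.1}$$

**Proof of the upper bound in Theorem 3.1.** Let $X_{\mathbf x}=K((z-Z_{\mathbf x})/h)$. Taylor's formula gives $|h^{-d}\mathbf EX_{\mathbf x}-f(z)|\lesssim h^r$. Since $f$ and $K$ are bounded, $\mathbf E|X_{\mathbf x}|\lesssim h^d$ and $\mathbf E|X_{\mathbf x}X_{\mathbf y}|\lesssim h^d$. As in [1], Hölder's inequality and (2.1) give
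$$|\mathrm{Cov}(X_{\mathbf x},X_{\mathbf y})|\lesssim\min(h^b,\|\mathbf x-\mathbf y\|^{-\beta}),\qquad(\mathbf x,\mathbf y)\notin\Gamma.\tag{6.2}$$
Among sets of given volume, the integral in $\mathbf y$ of the right side is largest on a ball centered at $\mathbf x$. Therefore
$$\mathrm{Var}\int_AX_{\mathbf x}\,\mathrm d\mathbf x\lesssim|A|\,V(|A|),\qquad V(L):=h^d+\int_0^L\min(h^b,t^{-a})\,\mathrm dt.\tag{6.3}$$
This holds for $A=\mathcal I_{\mathbf T}$, and for every box under $A_3$(a). For $L\ge2$,
$$V(L)\lesssim\begin{cases}h^d+h^{b(1-1/a)}&\text{if }a>1,\\ \log L&\text{if }a=1,\\ L^{1-a}&\text{if }a<1.\end{cases}\tag{6.4}$$

Let $h^{2r}=\Phi$. In the three cases, $nm^2$ equals $\max(h^d,h^{b(1-1/a)})$, $\log n$ and $n^{1-a}$ respectively. Thus $V(n)\lesssim nm^2$, and
$$\mathbf E\big(f_{\mathbf T}(z)-f(z)\big)^2\lesssim h^{2r}+\frac{V(n)}{nh^{2d}}\lesssim h^{2r}.$$
This also proves the upper bounds in Theorem 5.1, in Theorem 4.2(3), and in Theorem 4.2(2) when $s=0$. ■

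**Proof of the upper bound in Theorem 4.1.** The key fact is that a first moment is insensitive to covariances at very long range. The proof combines truncation with the halving argument used for variances of $\rho$-mixing sums (see Peligrad [13]).

**Lemma 6.1** *Assume $A_3(0)$(b) and put $S_A=\int_A(X_{\mathbf x}-\mathbf EX_{\mathbf x})\,\mathrm d\mathbf x$. Let $L,W>0$ be such that $\mathbf ES_A^2\le W|A|$ for all boxes with $|A|\le L$. Then, for every box $A$,*
$$\mathbf E|S_A|\le C\sqrt W\,\big(|A|^{1/2}+|A|\,L^{-(1+a)/2}\big),$$
*where $C$ depends only on $N,\beta,\gamma$.*

*Proof.* By scaling $X$, take $W=1$. Put $\eta_j=(j+1)^{-4}$, $c_0=1$ and $c_j=c_{j-1}(1+3\sqrt{\eta_j})$. The sequence $(c_j)$ is bounded. We construct an increasing sequence $(c_j')$ such that every box with $|A|\le2^jL$ admits a centered $\mathcal F_A$-measurable variable $G_A$ with
$$\|G_A\|_2\le c_j|A|^{1/2},\qquad\|S_A-G_A\|_1\le c_j'|A|.\tag{6.5}$$
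For $j=0$, take $G_A=S_A$ and $c'_0=0$.

Let $j\ge1$, $\eta=\eta_j$ and $t=|A|\in\,]2^{j-1}L,2^jL]$. Cut the longest side of $A$, whose length is at least $t^{1/N}$, to obtain three consecutive boxes $A_1,A_0,A_2$ of volumes $(1-\eta)t/2$, $\eta t$ and $(1-\eta)t/2$. The induction hypothesis applies to each of them. By $A_3(0)$(b),
$$\alpha(A_1,A_2)\le\bar\alpha:=\gamma\,(1+\sqrt N/\eta)^N\eta^{-\beta}t^{-a}.$$

Set $\sigma=c_{j-1}\sqrt{t/2}$ and $\tau=\sigma\sqrt{\eta/\bar\alpha}$. For $i=1,2$, let $G_i'$ be the projection of $G_{A_i}$ onto $[-\tau,\tau]$, minus its expectation. Then
$$\|G_i'\|_2\le\sigma,\qquad\|G_{A_i}-G_i'\|_1\le2\sigma^2/\tau,\qquad|\mathrm{Cov}(G_1',G_2')|\le4\bar\alpha\tau^2=4\eta\sigma^2.$$
The variable $G_A=G_1'+G_2'+G_{A_0}$ therefore satisfies
$$\|G_A\|_2\le c_{j-1}\sqrt t\,\big(\sqrt{1+4\eta}+\sqrt\eta\big)\le c_j\sqrt t,\qquad\|S_A-G_A\|_1\le c_{j-1}'t+4\sigma\sqrt{\bar\alpha/\eta}.$$
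So (6.5) holds with
$$c_j'=c_{j-1}'+C(j+1)^{2(N+\beta+1)}(2^jL)^{-(1+a)/2}.$$
Summing over $j$ gives $\sup_jc_j'\le C'L^{-(1+a)/2}$, which proves the lemma. ■

Take $L=n^{1/(1+a)}$. By (6.3), the lemma applies with $W$ a constant multiple of $V(L)$. Let $e_i\le f_0$ be the absolute error of the projection of $f_{Q_i}(z)$. Projection does not increase the error, so
$$\mathbf Ee_i\lesssim h^r+h^{-d}\sqrt{V(L)/n}.$$
The boxes $Q_i$ have diameter $\|\mathbf T\|/5\ge n^{1/N}/5$ and are at least that far apart. Hence $\alpha(Q_i,Q_j)\lesssim n^{-a}$ for $i\ne j$. At least two of the $e_i$ are as large as the absolute error of the median. By (2.1),
$$\mathbf E\big(f_{\mathbf T}^{\rm med}(z)-f(z)\big)^2\le\sum_{i<j}\mathbf Ee_ie_j\lesssim h^{2r}+\frac{V(L)}{nh^{2d}}+n^{-a}.$$

It remains to check that $V(L)\lesssim nm^2$ when $h^{2r}=\Phi_0$.

- If $r\le b-d$, then $2r+D_0=(2r+2d-b)(1+1/a)$. From $n\ge h^{-(2r+D_0)}$ we get $n/L=n^{a/(1+a)}\ge h^b/m^2$. With (6.1), this gives $V(L)\le h^d+h^bL\le2nm^2$.
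- If $r>b-d$ and $a\ge1$, then $\Phi_0=\Phi$ and $V(L)\le V(n)\lesssim nm^2$.
- If $r>b-d$ and $a<1$, then $nm^2=L^{1-a}$ and (6.4) applies.

Finally, $n^{-a}\lesssim\Phi_0$ is clear for $a\ge1$. For $r\le b-d$ it follows from $aD_0\ge2r+2d-b\ge2r$. ■

**Proof of the upper bound in Theorem 4.2(2).** Let $s>0$, so that $h^bv=m\le h^d$. The cells are translates of each other and satisfy $v\le|A|=[A]\le2^Nv$ and $\operatorname{diam}A\le2\sqrt Nw$. Also $w^N\ge v$.

We treat each sign separately. Write $X_{\mathbf x}=K^\pm((z-Z_{\mathbf x})/h)\ge0$ and $S_A=S_A^\pm$. The bound (6.2) holds for $K^\pm$ too. Thus $\mathbf EX_{\mathbf x}X_{\mathbf y}\lesssim h^d$ on $\Gamma$, and $\mathbf EX_{\mathbf x}X_{\mathbf y}\lesssim h^b+h^{2d}\lesssim h^b$ off $\Gamma$.

*Bias.* By $A_3$(a),
$$S_A^2\le MS_A+\int_{A^2\setminus\Gamma}X_{\mathbf x}X_{\mathbf y}\,\mathrm d\mathbf x\,\mathrm d\mathbf y.$$
On $\{S_A>M\}$ we have $M(S_A-M)\le S_A^2-MS_A$. Consequently $\mathbf E(S_A-M)_+\lesssim h^b|A|^2\lesssim m|A|$. Summing over cells, capping changes the expectation of the estimator by $\mathrm O(m/h^d)=\mathrm O(h^r)$.

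*Variance.* Index the cells by their positions in the grid, and let $j$ be the sup-distance between the indices of two cells $A$ and $B$. Fix $L\ge v$ and put $R=(L/v)^{1/N}\ge1$.

For $j\le R$, bound the covariance of $\min(S_A,M)$ and $\min(S_B,M)$ from above by $\mathbf ES_AS_B$. These pairs contribute $\mathrm O(nh^d+nh^bL)$ in total.

For $j>R$ we have $j\ge2$, and the cells are at distance at least $jw/2$. By (2.1) and $A_3(\kappa)$, the covariance is $\mathrm O(v^{\kappa-a}j^{-\beta})$. Since $\beta>N$, these pairs contribute $\mathrm O((n/v)\,v^{\kappa-a}R^{N-\beta})$. Altogether,
$$\mathrm{Var}\sum_{A\in\mathcal P}\min(S_A,M)\lesssim n\big(h^d+h^bL+v^{\kappa-2}L^{1-a}\big).$$
Take $L=\max(v,L_*)$, where $L_*=h^{-(b-(2-\kappa)s)/a}$. We have $v^{\kappa-2}L_*^{1-a}=h^bL_*=h^{2d-D_\kappa}$. By (6.1), the variance above is $\mathrm O(n^2m^2)$. Dividing by $n^2h^{2d}$ gives $\mathrm O(h^{2r})$. ■

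**Construction of the least favorable fields.** We combine two classical models of stochastic geometry, the dead leaves model and the Boolean model (see Matheron [10]). Fix $\rho\in\,]0,1]$ so small that $\gamma\rho^{-\beta}\ge1$ and that a ball of radius $\rho$ has volume at most $l_\Gamma$. We always take $\Gamma=\{\|\mathbf x-\mathbf y\|\le\rho\}$. The conditions on the size of $\Gamma$ then hold, and the mixing conditions need checking only for $u>\rho$.

Let $\psi,\psi'$ be densities on $\mathbb R^d$. Take a Poisson process of points $(\mathbf y,t)\in\mathbb R^N\times\mathbb R_+$ with unit intensity. Give each point independent marks $U,Y,Y'$, where $U$ is uniform on $[0,1]$, $Y\sim\psi$ and $Y'\sim\psi'$. The site $\mathbf x$ receives the marks $(U_{\mathbf x},Y_{\mathbf x},Y'_{\mathbf x})$ of the earliest point with $\|\mathbf y-\mathbf x\|\le\rho/2$. The marks received on two sets at distance greater than $\rho$ are independent.

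Consider the sites of a ball of radius $\rho/4$. The earliest point falling in this ball is eligible for all of them. They can therefore use only points of the concentric ball of radius $3\rho/4$ that arrive no later, and the mean number of those is $3^N$. Covering a unit cube $Q$ by finitely many such balls, we get
$$\mathbf P(U_{\mathbf x}\le\theta\text{ for some }\mathbf x\in Q)\le C\theta,\qquad0<\theta\le1.\tag{6.6}$$

Independently, take $J$ independent Poisson families of closed balls. The balls of family $j$ have volume $L_j$ and diameter $u_j\asymp L_j^{1/N}$, and their centers have intensity $\pi_j/L_j$. Let $\Xi$ be the union of all the balls, and put
$$\bar\pi=\sum_j\pi_j,\qquad\Pi(u)=\sum_{j:\,u_j\ge u}\pi_j.$$
For $0<\theta\le1$, define the stationary isotropic field
$$Z_{\mathbf x}=\begin{cases}Y_{\mathbf x}'&\text{if }\mathbf x\in\Xi\text{ and }U_{\mathbf x}\le\theta,\\ Y_{\mathbf x}&\text{otherwise.}\end{cases}$$
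Its density is $(1-\lambda)\psi+\lambda\psi'$, with $\lambda=\theta(1-e^{-\bar\pi})$.

**Lemma 6.2** *Off $\Gamma$ we have $\|g_{\mathbf x,\mathbf y}\|_p\le\theta^2\Pi(\rho)\|\psi'-\psi\|_p^2$. If $0\le\kappa\le2$ and $B$ is a translate of a box $A$ at distance $u>\rho$, then*
$$\alpha(A,B)\le C\,[A]^\kappa\Big(1+\frac{\operatorname{diam}A}u\Big)^N\theta^\kappa\,\Pi(u),$$
*where $C$ depends only on $N$ and $\rho$.*

*Proof.* Let $\chi(\mathbf x,\mathbf y)\le\Pi(\|\mathbf x-\mathbf y\|)$ be the mean number of balls containing both sites. Computing the probability that neither site is covered gives
$$\mathrm{Cov}\big(\mathbf 1_\Xi(\mathbf x),\mathbf 1_\Xi(\mathbf y)\big)=e^{-2\bar\pi}(e^\chi-1)\in[e^{-2\bar\pi}\chi,\ \chi].\tag{6.7}$$
Off $\Gamma$ and given $\Xi$, the variables $Z_{\mathbf x}$ and $Z_{\mathbf y}$ are independent, with densities $\psi+\theta\mathbf 1_\Xi(\cdot)(\psi'-\psi)$. So $g_{\mathbf x,\mathbf y}$ is the covariance (6.7) times $\theta^2(\psi'-\psi)^{\otimes2}$. This proves the first claim.

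Call a ball a *bridge* if it meets both $A$ and $B$, and let $\mathcal N$ be the family of bridges. The following five objects are independent: $\mathcal N$, the balls meeting only $A$, those meeting only $B$, the marks on $A$, and the marks on $B$. Hence $\mathcal F_A$ and $\mathcal F_B$ are independent given $\mathcal N$.

For an event $E$ defined by the field on $A$, let $E^0$ be the same event for the field built without bridges. It is independent of $\mathcal N$. Put $\xi_E=\mathbf P(E\mid\mathcal N)-\mathbf P(E^0)$, and define $\xi_F$ likewise for an event $F$ on $B$. Then
$$\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)=\mathrm{Cov}(\xi_E,\xi_F).\tag{6.8}$$

Cover $A$ by $q_A\le2^N[A]$ unit cubes, and let $\nu_A$ be the number of them met by a bridge. Removing the bridges changes the field on $A$ only if one of these cubes contains a site with $U_{\mathbf x}\le\theta$. By (6.6),
$$|\xi_E|\le\min(1,C\theta\nu_A).\tag{6.9}$$
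Thus $\mathbf E\xi_E^2\le(C\theta q_A)^\kappa\,\mathbf P(\mathcal N\ne\emptyset)$, and the same holds for $\xi_F$. A bridge meets $A$ and has diameter at least $u$, so
$$\mathbf P(\mathcal N\ne\emptyset)\le\sum_{j:\,u_j\ge u}\pi_j\Big(1+\frac{2\operatorname{diam}A}{u_j}\Big)^N.$$
The Cauchy–Schwarz inequality in (6.8) completes the proof. ■

From now on $z=0$. Let $\phi$ be a centered Gaussian density, flat enough that $\phi\le f_0/2$ and $\phi\in\mathcal C_r^d(l/2)$. Let $\omega$ be a smooth density supported in the unit ball with $\omega(0)>0$. Put
$$\omega_h=h^{-d}\omega(\cdot/h),\qquad\phi_t=\phi+t(\omega_h-\phi).$$
By scaling, there is a constant $t_0>0$ such that $\phi_t$ is a density satisfying $A_0$ for $0\le t\le t_0m$. For small $h$ we have $\omega_h(0)-\phi(0)\asymp h^{-d}$.

Let $0\le\kappa\le2$. A choice of $h\to0$, $\theta$ and $(L_j,\pi_j)_{j\le J}$, all depending on $n$, is called a *$\kappa$-design* if
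$$\bar\pi\lesssim1,\quad\theta\bar\pi\lesssim h^d,\quad\max_jL_j\le n,\quad\theta^2\Pi(\rho)\lesssim h^b,\quad\theta^\kappa\Pi(u)\lesssim u^{-\beta}\ \ (u>\rho).\tag{6.10}$$
Given a design and a small constant $\varepsilon>0$, let $Z^{(0)}$ be the field built with $\varepsilon\pi_j$ in place of $\pi_j$ and with
$$\psi'=\omega_h,\qquad\psi=\frac{\phi-\lambda_0\omega_h}{1-\lambda_0},\qquad\lambda_0=\theta(1-e^{-\varepsilon\bar\pi})\lesssim\varepsilon h^d.$$
For small $\varepsilon$, the function $\psi$ is a density and $Z^{(0)}$ has density $\phi$. Moreover $\psi'-\psi=(\omega_h-\phi)/(1-\lambda_0)$, so $\|\psi'-\psi\|_p^2\lesssim h^{-b}$. Lemma 6.2, which covers $A_2$ because points are boxes, shows that $Z^{(0)}\in\mathcal Z_\kappa$ for small $\varepsilon$.

We use Le Cam's two-point method. Suppose two fields of $\mathcal Z$ have observation laws $P_0,P_1$, and that their densities differ by $\Delta$ at $0$. Then
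$$\mathcal R_{\mathbf T}(\mathcal Z)\ge\frac{\Delta^2}4\int\min(\mathrm dP_0,\mathrm dP_1)\ge\frac{\Delta^2}8\,e^{-\mathrm{KL}(P_1,P_0)}.\tag{6.11}$$
The first inequality holds because the two squared errors add up to at least $\Delta^2/2$. The second is the Bretagnolle–Huber inequality (Tsybakov [16], Lemma 2.6).

**Lemma 6.3** *If a $\kappa$-design satisfies, uniformly in $j$,*
$$m\lesssim\theta\pi_j\qquad\text{and}\qquad nm^2\lesssim J\theta^2\pi_jL_j,\tag{6.12}$$
*then $\mathcal R_{\mathbf T}(\mathcal Z_\kappa)\gtrsim h^{2r}$.*

*Proof.* Build $Z^{(1)}$ with the same $\psi,\psi',\theta$ as $Z^{(0)}$, but replace $\varepsilon\pi_j$ by $\varepsilon(\pi_j+m/(J\theta))$, which is $\mathrm O(\varepsilon\pi_j)$. Its density is $\phi_t$, where
$$t=\frac{\theta e^{-\varepsilon\bar\pi}(1-e^{-\varepsilon m/\theta})}{1-\lambda_0}\asymp\varepsilon m.$$
Fix $\varepsilon$ small enough that both fields lie in $\mathcal Z_\kappa$. Their densities differ at $0$ by $\Delta\asymp h^r$.

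The observation is a function of the marks and of the balls meeting $\mathcal I_{\mathbf T}$. The function and the law of the marks are the same for both fields. As $L_j\le n$ and the $T_i$ are comparable, the centers of the relevant balls of family $j$ range over a set of volume $\mathrm O(n)$. Two Poisson processes with proportional intensities and total masses $\mu_1,\mu_0$ have divergence
$$\mu_1\log(\mu_1/\mu_0)-\mu_1+\mu_0\le(\mu_1-\mu_0)^2/\mu_0.$$
Therefore
$$\mathrm{KL}(P_1,P_0)\lesssim\sum_{j=1}^J\frac{nm^2}{J^2\theta^2\pi_jL_j}\lesssim1,$$
and (6.11) concludes. ■

**Proof of the lower bounds in Theorems 3.1, 4.1 and 4.2.** Since the classes increase with $\kappa$, it suffices to consider $\kappa\le2$.

*The optimal rate.* Take $n=h^{-(2r+d)}$, $J=1$, $\theta=1$, $\pi_1=h^d$ and $u_1=\rho/2$. Then $\Pi(\rho)=0$ and $nm^2=h^d$. Conditions (6.10) and (6.12) hold, which gives the bound $n^{-2r/(2r+d)}$ for every $\kappa$.

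*One family of large balls.* For $J=1$, conditions (6.10) and (6.12) follow from
$$\pi_1\le1,\quad m\le\theta\pi_1\le h^d,\quad\theta^2\pi_1\le h^b,\quad\theta^\kappa\pi_1=L_1^{-a},\quad L_1\le n,\quad nm^2=\theta^2\pi_1L_1.$$
Each row below satisfies these relations.

| Case | $h$ defined by | $\theta$ | $\pi_1$ | $L_1$ |
|---|---|---|---|---|
| $0\le\kappa\le2$ | $n=h^{-(2r+D_\kappa)}$ | $h^s$ | $h^{b-2s}$ | $h^{-(b-(2-\kappa)s)/a}$ |
| $\kappa=2$, $a<1$ | $m^2=n^{-a}$ | $m$ | $1$ | $n$ |
| $\kappa=0$, $a<1$, $r>b-d$ | $m=n^{-a/(1+a)}$ | $1$ | $m$ | $n^{1/(1+a)}$ |

For the first row, use $b-2s>0$, $b-s=\min(b,r+d)$ and $L_1=h^{2d-b-D_\kappa}$. Together with the optimal rate, this row proves Theorem 4.2(1). The other two rows give the bounds $\Phi$ and $\Phi_0$ in the third cases of Theorems 3.1 and 4.1.

*The case $a=1$.* Let $m^2=\log n/n$. For $\kappa=2$, take $\theta=h^d$ and $\pi_j=2^{-j}$. For $\kappa=0$ and $r>b-d$, take $\theta=1$ and $\pi_j=2^{-j}h^b$. In both cases let $L_j=1/(\theta^2\pi_j)$, and let $J$ be the largest index with $\theta\pi_J\ge m$.

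Then $J\asymp\log n$ and $L_j\le1/(\theta m)\le n$. Also $\bar\pi\le1$, $\theta\bar\pi\le h^d$ and $\theta^2\bar\pi\le h^b$. Since $\theta^\kappa=\theta^2$ in both cases,
$$\theta^\kappa\Pi(u)=\sum_{j:\,u_j\ge u}L_j^{-1}\lesssim u^{-N},\qquad J\theta^2\pi_jL_j=J\asymp nm^2.$$
Lemma 6.3 gives the bound $(\log n/n)^{r/(r+d)}$.

*The term $n^{-a}$.* Take $\psi=\phi$, and for $\psi'$ a fixed translate of $\phi$ with $\psi'(0)\ne\phi(0)$. Let $\theta=J=1$, $u_1=4\|\mathbf T\|$ and $\pi_1=\varepsilon n^{-a}$. By Lemma 6.2, $Z\in\mathcal Z_0$ for small $\varepsilon$. The field $Y'$ also belongs to $\mathcal Z_0$, and the two densities differ at $0$ by an amount bounded below.

With probability $\gtrsim n^{-a}$, some ball has its center within $\|\mathbf T\|$ of the origin. This event is independent of the marks, and on it $Z=Y'$ throughout $\mathcal I_{\mathbf T}$. Thus $\int\min(\mathrm dP_0,\mathrm dP_1)\gtrsim n^{-a}$, and (6.11) applies. ■

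**Proof of Corollary 4.1.** The condition $\beta\ge\beta_\kappa$ means $D_\kappa\le d$, so it is necessary by Theorem 4.2(1). If $\kappa=0$ and $r\le b-d$, it is sufficient by Theorem 4.1. In the other cases $\beta_\kappa\ge N(b-s)/(b-d)>N$, and the minimax rate for $\beta>N$ is $\Psi_\kappa$. ■

**Proof of Theorem 5.1.** Only the lower bound for $\kappa=0$ remains. Let $h^{2r}=\Phi$, let $\tilde f$ be the linear estimator defined by $H$, and put $I=\int H\,(\omega_h-\phi)$.

The fields $Y$ with densities $\phi$ and $\phi_{t_0m}$ belong to $\mathcal Z_0$. The two corresponding biases of $\tilde f$ differ by $t_0m\,(I-\omega_h(0)+\phi(0))$. If $I\le\frac12(\omega_h(0)-\phi(0))$, one of them is $\gtrsim h^r$ in absolute value, and we are done. We may thus assume $I\gtrsim h^{-d}$.

Take $\theta=1$, $L_j=2^jh^{-b/a}$ and $\pi_j=L_j^{-a}$, for all $j\ge1$ such that $L_j\le n$. In each of the three cases defining $\Phi$ we have $nh^{b/a}\ge h^{-2r}$, so $J\asymp\log n$. This is a $0$-design. The sum $\sum_j\pi_jL_j$ has order $h^{b(1-1/a)}$, $\log n$ or $n^{1-a}$, according as $a>1$, $a=1$ or $a<1$. It therefore has order $nm^2$, unless $a>1$ and $D<d$. In that last case $\Phi$ is the optimal rate, and Theorem 4.2(1) already gives the result.

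For the field $Z^{(0)}$ of this design,
$$\mathbf E(\tilde f\mid\Xi)=\int H\psi+\frac I{1-\lambda_0}\,\frac{|\Xi\cap\mathcal I_{\mathbf T}|}n.$$
Let $B_j(\mathbf y)$ be the ball of volume $L_j$ centered at $\mathbf y$. The function $\mathbf y\mapsto|B_j(\mathbf y)\cap\mathcal I_{\mathbf T}|$ has integral $nL_j$, and its support has volume $\mathrm O(n)$. By (6.7) and the Cauchy–Schwarz inequality,
$$\mathrm{Var}\,|\Xi\cap\mathcal I_{\mathbf T}|\gtrsim\sum_j\frac{\pi_j}{L_j}\int|B_j(\mathbf y)\cap\mathcal I_{\mathbf T}|^2\,\mathrm d\mathbf y\gtrsim n\sum_j\pi_jL_j\gtrsim n^2m^2.$$
Hence $\mathrm{Var}\,\tilde f\ge\mathrm{Var}\,\mathbf E(\tilde f\mid\Xi)\gtrsim h^{-2d}m^2=h^{2r}$. ■

**Proof of Remark 1.** Relations (6.8) and (6.9) do not use the shapes of $A$ and $B$. Let $u>\rho$ be their distance.

If $N=1$ and $A,B$ are half-lines, every bridge contains the endpoint of $A$. So $\alpha(A,B)\le\mathbf P(\mathcal N\ne\emptyset)\le\Pi(u)$.

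For compact sets, $\mathbf E\nu_A\lesssim q_A\Pi(u)$. The covariance in (6.8) is at most $\min(\mathbf E|\xi_E|,\mathbf E|\xi_F|)$ in absolute value, whence $\alpha(A,B)\lesssim\min(q_A,q_B)\,\theta\,\Pi(u)$. For $1\le\kappa\le2$, we also have $\mathbf E\xi_E^2\lesssim\theta^\kappa q_A^{\kappa-1}\mathbf E\nu_A$, whence $\alpha(A,B)\lesssim(q_A+q_B)^\kappa\theta^\kappa\Pi(u)$.

For small $\varepsilon$, the fields used for $\kappa=0$, for $\kappa=1$ and for $\kappa\ge1$ therefore satisfy (R), (N) and (T) respectively. ■
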